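\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\fl}[1]{{\lfloor #1\rfloor}}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}
\newcommand{\wto}{\stackrel{w}{\to}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cG}{\mathcal G}\newcommand{\cV}{\mathcal V}\newcommand{\DD}{\mathbb D}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bF}{\mathbf F}
\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}\newcommand{\bJ}{\mathbf J}
\newcommand{\bK}{\mathbf K}\newcommand{\bL}{\mathbf L}\newcommand{\bM}{\mathbf M}
\newcommand{\bN}{\mathbf N}\newcommand{\bP}{\mathbf P}\newcommand{\bQ}{\mathbf Q}
\newcommand{\bS}{\mathbf S}\newcommand{\bW}{\mathbf W}\newcommand{\bX}{\mathbf X}
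\newcommand{\bY}{\mathbf Y}\newcommand{\bZ}{\mathbf Z}
\newcommand{\bG}{\boldsymbol\Gamma}\newcommand{\bSi}{\boldsymbol\Sigma}

\begin{document}

\begin{center}
\Large\bf Sequential Detection of Stationary Errors\\ in Polynomial Regressions of Growing Degree
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} A random walk is hard to tell from a stationary process when the trend of the series is unknown. Steland (2008) proved a functional central limit theorem for a variance ratio control chart computed from sequentially updated residuals of a polynomial regression of fixed degree. We let the degree $p$ depend on the time horizon $T$. Whenever $p\to\infty$ and $p=o(T)$, the standardized variance ratio process converges to an explicit Gaussian process. The fixed-degree approximation to the law of the stopping time is shown to hold uniformly over all degrees up to $o(T^{2/3})$, and this order is sharp. The results extend to smooth trends that are not polynomials. Under a change-point model we obtain the limit law of the detection delay.

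\section{INTRODUCTION}

Degradation measurements, asset prices and macroeconomic aggregates are often described as a trend plus a random walk. Inference on the trend depends on whether the errors really accumulate, so one would like to learn quickly when they cease to do so.

A convenient statistic for this purpose is the variance ratio of Breitung (2002), a relative of the test of Kwiatkowski et al.\ (1992). It needs no estimate of the long-run variance. Steland (2007) turned a kernel-weighted version into a control chart. Steland (2008) allowed for a polynomial trend of known, fixed degree $p$, recomputing all residuals after each observation. His main theorem is a functional central limit theorem (FCLT) for the resulting process. Later work on such monitoring problems has treated integrated regressors and cointegration, see Steland and Weidauer (2013), Wagner and Wied (2014), and Trapani and Whitehouse (2020). To our knowledge, the number of regressors is fixed throughout this literature.

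A trend is rarely an exact polynomial. If the part missed by the regression is as large as the random walk, it enters the limit process and the control limits are wrong. The natural remedy is to let $p$ grow with the horizon $T$. The fixed-degree proof, which rests on the continuous mapping theorem, then breaks down: the regression removes the low frequencies that the invariance principle describes.

This article extends the FCLT to all degrees $p=o(T)$. As $p\to\infty$, the statistic is of order $p^{-2}$ with fluctuations of order $p^{-5/2}$. These converge to the integral of a planar white noise over a growing half disc (Theorem~\ref{T1}). We deduce that control limits taken from Steland's limit process are valid uniformly in $p\le p_T$ if $p_T=o(T^{2/3})$. From the order $T^{2/3}$ on they fail, unless a certain sum of autocovariances vanishes (Theorem~\ref{T2}). We also find how closely the trend must be approximated by a polynomial (Theorem~\ref{T3}), and the law of the delay after a change (Theorem~\ref{T4}).

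The closest result for a fixed sample is due to Phillips (2002). He showed that unit root statistics diverge, and become normal after recentering, as the number of trigonometric regressors increases. Otto (2021) handles unknown trends in a fixed sample by blocking. Polynomial approximations of Brownian motion were studied by Foster et al.\ (2020) and Habermann (2021). The semicircular variance profile found by Habermann reappears in Lemma~\ref{Ltrace}. Monitoring requires, in addition, the joint behavior of the fits on different time intervals.

Section 2 states the assumptions and describes the chart. Section 3 treats the random walk hypothesis and Section 4 the change-point model. The proofs are given in two appendices.

\section{MODEL, ASSUMPTIONS, AND THE METHOD}

\subsection{Model and Assumptions}

The observations are
\[
Y_t=m_T(t)+\epsilon_t,\qquad t=1,\dots,T .
\]
Except in Section 3.3, $m_T$ is an arbitrary polynomial of degree at most $p$. Formulas are simpler in terms of the number of regressors,
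\[
q=p+1,
\]
which may depend on $T$. The null hypothesis is $H_0:\epsilon_t=\epsilon_{t-1}+u_t$ for all $t$, where $\{u_t\}$ is strictly stationary with mean zero and autocovariances $\gamma_j$.

Steland's condition (E) requires $\sum_j|\gamma_j|<\infty$ and $T^{-1/2}\sum_{t\le Ts}u_t\wto\eta B(s)$ for some $\eta>0$. Here $B$ is a standard Brownian motion and $\wto$ is weak convergence in the Skorohod space. A growing degree calls for a quantitative condition, and we use the dependence measure of Wu (2005).
\begin{itemize}
\item[(D)] $u_t=g(e_t,e_{t-1},\dots)$ for i.i.d.\ $e_t$, with $Eu_0=0$, $E|u_0|^r<\infty$ for some $r>4$, and
\[
\sum_{k\ge0}(k+1)\delta_k<\infty,\qquad \delta_k=(E|u_k-u_k^*|^r)^{1/r}.
\]
Here $u_k^*$ arises from $u_k$ on replacing $e_0$ by an independent copy. Moreover, $\eta^2=\sum_{j\in\mathbb Z}\gamma_j>0$.
\end{itemize}
Condition (D) implies (E), see Wu (2005, Theorem 3). It also implies $\sum_{j\ge1}j|\gamma_j|<\infty$, see Appendix A, so we may put
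\[
\Lambda=\eta^{-2}\sum_{j\ge1}j\gamma_j .
\]

\begin{example}
A linear process $u_t=\sum_{k\ge0}c_ke_{t-k}$ satisfies (D) if $Ee_0=0$, $0<E|e_0|^r<\infty$, $\sum k|c_k|<\infty$ and $\sum c_k\ne0$. For AR(1) increments with coefficient $\rho$ one has $\Lambda=\rho/(1-\rho^2)$.
\end{example}

\subsection{Monitoring Procedure}

At time $n$ we regress $Y_1,\dots,Y_n$ on $1,t,\dots,t^p$ and obtain residuals $\widehat\epsilon_1(n),\dots,\widehat\epsilon_n(n)$. The control statistic of Steland (2008) is $U_n=N_n/D_n$, with $0/0=0$ and
\[
N_n=n^{-4}\sum_{i=1}^n\Bigl(\sum_{j=1}^i\widehat\epsilon_j(n)\Bigr)^2K\Bigl(\frac{i-n}{h}\Bigr),\qquad
D_n=n^{-2}\sum_{j=1}^n\widehat\epsilon_j(n)^2 .
\]
We assume throughout:
\begin{itemize}
\item[(K)] $K$ is nonnegative, bounded and Lipschitz, $K(0)>0$, and $h=T/\zeta$ for a fixed $\zeta\ge1$.
\end{itemize}
Fix $\kappa\in(0,1)$. The variance ratio process and the chart with control limit $c$ are
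\[
V_T(s)=U_{\fl{Ts}},\quad s\in[\kappa,1],\qquad R_T=\inf\{\fl{T\kappa}\le n\le T:U_n\le c\},
\]
where $\inf\emptyset=\infty$. We write $K_s(x)=K(\zeta(x-s))$.

\section{ASYMPTOTIC RESULTS FOR INTEGRATED\\ PROCESSES}

We first recall the result to be extended. Let $\mathcal E_q(\cdot,s)$ be the residual of $B$ after projection in $L^2[0,s]$ onto the polynomials of degree less than $q$. By Steland (2008, Theorem 3.3), under $H_0$ and (E), and for fixed $q$,
\begin{equation}\label{fixed}
V_T(s)\wto\cV_q(s)=\frac{s^{-2}\int_0^s\bigl(\int_0^x\mathcal E_q(v,s)\,dv\bigr)^2K_s(x)\,dx}{\int_0^s\mathcal E_q(x,s)^2\,dx}\qquad\text{in }D[\kappa,1].
\end{equation}
This is the version with sums starting at $1$, which defines the chart and for which the proof is written out there. The normalization of $K$ assumed there is immaterial, since only its values on $[-\zeta,0]$ enter.

\subsection{Weighted Variance Ratio Process}

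Let $\DD_s=\{(x,y):y>0,\ y^2<x(s-x)\}$ be the half disc with diameter $[0,s]$. Its area is $|\DD_s|=\pi s^2/8$. Define
\[
\mu(s)=\frac1{s^2|\DD_s|}\iint_{\DD_s}K_s(x)y^2\,dx\,dy=\frac8{3\pi}\int_0^1K(-\zeta sv)\,[v(1-v)]^{3/2}\,dv .
\]
This function is positive and Lipschitz. With a standard Gaussian white noise $W$ on the plane, put
\[
\cG(s)=\frac{\sqrt{2\pi}}{|\DD_s|}\iint_{\DD_s}y\Bigl(\frac{K_s(x)y^2}{s^2}-\mu(s)\Bigr)W(dx,dy),\qquad s\in[\kappa,1].
\]
Finally, let $\mu_T(s)=q^2\,EN_{\fl{Ts}}/ED_{\fl{Ts}}$, computed under $H_0$ with zero trend. Our main result is the following.

\begin{theorem}\label{T1}
Assume $H_0$ and (D), and let $q\to\infty$ with $q=o(T)$.
\begin{itemize}
\item[(i)] $\cG$ has a continuous version, and $\sqrt q\,(q^2V_T-\mu_T)\wto\cG$ in $D[\kappa,1]$.
\item[(ii)] Uniformly in $s\in[\kappa,1]$,
\[
\mu_T(s)=\mu(s)\Bigl(1+\frac{8\Lambda q}{sT}\Bigr)+O(1/q)+o(q/T).
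\]
If the $u_t$ are uncorrelated, then $\mu_T=\mu+O(1/q+q^2/T^2)$.
\item[(iii)] If $q^{3/2}/T\to\lambda\in[0,\infty)$, then
\[
\sqrt q\,\bigl(q^2V_T(s)-\mu(s)\bigr)\wto\cG(s)+8\lambda\Lambda\mu(s)/s\qquad\text{in }D[\kappa,1].
\]
\end{itemize}
\end{theorem}

Thus the limiting fluctuations are free of nuisance parameters for all $q=o(T)$. The correlation of the increments enters through the centering alone. In the definition of $\cG$, the coordinate $x$ is time and $1/y$ is a rescaled frequency. The half disc is the region that the regression leaves untouched.

\begin{example}
For $K\equiv1$ one finds $\mu=1/16$ and $\operatorname{Var}\cG(s)=1/128$. Hence Breitung's statistic satisfies $\sqrt q\,(16q^2U_T-1)\stackrel d\to N(0,2)$ if $q\to\infty$ and $q=o(T^{2/3})$.
\end{example}

\subsection{Residual Control Chart}

Theorem~\ref{T1} suggests a control limit that follows $\mu$. Let $\widetilde R_T$ be the first $n\in\{\fl{T\kappa},\dots,T\}$ with $q^2U_n\le\mu(n/T)+c/\sqrt q$.

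\begin{corollary}\label{C1}
Assume $H_0$ and (D). If $q\to\infty$ and $q=o(T^{2/3})$, then, uniformly in $c\in\mathbb R$ and $s\in[\kappa,1]$,
\[
P(\widetilde R_T\le Ts)\to P\bigl(\min\nolimits_{[\kappa,s]}\cG\le c\bigr).
\]
\end{corollary}

In practice one has a single value of $q$ and would prefer not to decide whether it is large. We therefore return to the chart $R_T$, designed from $\cV_q$. The error of this design is
\[
\Delta_T(q)=\sup_{c\in\mathbb R}\ \sup_{s\in[\kappa,1]}\bigl|P(R_T\le Ts)-P\bigl(\min\nolimits_{[\kappa,s]}\cV_q\le c\bigr)\bigr| .
\]
The proof of the next theorem shows that $\min_{[\kappa,1]}\cV_q$ has no atoms. So for $\alpha\in(0,1)$ we can choose $c(q,\alpha)$ with $P(\min_{[\kappa,1]}\cV_q\le c(q,\alpha))=\alpha$.

\begin{theorem}\label{T2}
Assume $H_0$ and (D).
\begin{itemize}
\item[(i)] If $q_T=o(T^{2/3})$, then $\max_{1\le q\le q_T}\Delta_T(q)\to0$. For uncorrelated $u_t$ it suffices that $q_T=o(T^{4/5})$.
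\item[(ii)] Let $q=o(T)$ and $q^{3/2}/T\to\lambda\in(0,\infty]$. Let $\alpha_T=P(R_T\le T)$ be the false alarm probability for $c=c(q,\alpha)$. Then
\[
\liminf\alpha_T>\alpha\quad\text{if }\Lambda<0,\qquad\limsup\alpha_T<\alpha\quad\text{if }\Lambda>0 .
\]
If $\lambda=\infty$, then $\alpha_T\to1$ in the first case and $\alpha_T\to0$ in the second.
\end{itemize}
\end{theorem}

\subsection{Trends that are not Polynomials}

Now let $m_T$ be arbitrary, and put $\beta_T^2=\min_{\deg f\le p}\sum_{t=1}^T(m_T(t)-f(t))^2$, the minimum being over polynomials. Let $V_T^0$ be the process computed from the $\epsilon_t$ alone.

\begin{theorem}\label{T3}
Assume $H_0$ and (D), and let $q\to\infty$ with $q=o(T)$. Suppose that either
\begin{itemize}
\item[(a)] $m_T$ is deterministic and $\beta_T=o(Tq^{-3/4})$, or
\item[(b)] $m_T$ is random, possibly dependent on $\{u_t\}$, and $\beta_T=o_P(T/q)$.
\end{itemize}
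Then $q^{5/2}\sup_s|V_T(s)-V_T^0(s)|=o_P(1)$. Hence Theorem~\ref{T1} and Corollary~\ref{C1} remain valid, and $\Delta_T(q)\to0$ if $q=o(T^{2/3})$. In (a), $o$ cannot be replaced by $O$.
\end{theorem}

\begin{example}
Let $m_T(t)=T^af(t/T)$ with an unknown $f$ in the H\"older class $C^\nu[0,1]$. Jackson's theorem gives $\beta_T=O(T^{a+1/2}q^{-\nu})$. If $a=1/2$, so that trend and random walk have the same size, (a) holds for every $\nu>3/4$ and every $q\to\infty$. If $a>1/2$ and $\nu>3a/2$, it holds for $q=\fl{T^\theta}$ with $\theta<2/3$ close enough to $2/3$.
\end{example}

\begin{remark}
Condition (D) is stronger than (E). Under (E) alone, $\{\epsilon_t-\epsilon_0\}$ can be coupled with a Gaussian random walk with uniform error $o_P(\sqrt T)$. This is $o_P(\sqrt T/q)$ if $q\to\infty$ slowly enough. Treating the error as a trend in (b), we get $\sqrt q\,(q^2V_T-\mu)\wto\cG$ for such $q$.
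\end{remark}

\section{ASYMPTOTIC RESULTS FOR A CHANGE-POINT\\ MODEL}

Suppose that the random walk stops at time $\tau=\fl{T\vartheta}$, where $\kappa<\vartheta<1$, and that the errors then fluctuate around the level reached:
\begin{equation}\label{cp}
\epsilon_t=\sum_{j=1}^{\min(t,\tau)}u_j+z_t\mathbf 1\{t>\tau\},\qquad\sup_tEz_t^2<\infty .
\end{equation}
This covers the error model in the simulations of Steland (2008). The $z_t$ may depend on $\{u_t\}$ in any way.

For large $q$ such a change first reduces the denominator of $U_n$, so the statistic moves upwards. We therefore use a two-sided chart. For $c>0$ let
\[
X_n=\sqrt q\,\bigl(q^2U_n-\mu(n/T)\bigr),\qquad R_T^*=\inf\{\fl{T\kappa}\le n\le T:|X_n|\ge c\}.
\]

\begin{theorem}\label{T4}
Assume (\ref{cp}) and (D), and let $q\to\infty$ with $q=O(\sqrt T)$. For every $v>0$,
\[
P\bigl(\tau<R_T^*\le\tau+vTq^{-1/3}\bigr)\to
P\Bigl(\max_{[\kappa,\vartheta]}|\cG|<c,\ \ \cG(\vartheta)+\frac{16\mu(\vartheta)}{3\pi}\Bigl(\frac v\vartheta\Bigr)^{3/2}\ge c\Bigr).
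\]
In particular, $P(R_T^*\le T)\to1$ and $(R_T^*-\tau)^+=O_P(Tq^{-1/3})$.
\end{theorem}

Thus the change is detected within a vanishing fraction of the horizon. We do not claim that this delay is optimal among all procedures.

\appendix
\section*{APPENDIX A: PROOFS OF RESULTS FROM SECTION 3}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{lemma}{0}

Unless stated otherwise, $q\to\infty$, $q=o(T)$, $T$ is large, and all estimates are uniform in $\fl{T\kappa}\le n\le T$. The letter $C$ denotes constants not depending on $n,q,T$. Vectors and matrices are indexed by $\mathbb Z$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\hs\cdot$ and $\|\cdot\|_{\rm tr}$ for the Hilbert--Schmidt and trace norms, and $\|\cdot\|_a$ for the $L^a$ norm of a random variable.

\subsection*{A.1. Two Quadratic Forms}

Let $\bI_n$ be the projection onto the coordinates $1,\dots,n$. Let $\bP_n$ be the projection onto the polynomials of degree less than $q$ on $\{1,\dots,n\}$, and put $\bQ_n=\bI_n-\bP_n$. The range of $\bQ_n$ consists of the vectors supported in $\{1,\dots,n\}$ whose first $q$ moments vanish. Hence $\bQ_n$ increases with $n$, a fact that also underlies the recursive residuals of Brown et al.\ (1975).

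Let $(\bL v)_i=v_{i-1}$, $\bS(i,j)=\mathbf 1\{1\le j\le i\}$ and $\bK_n=\operatorname{diag}(K((i-1-n)/h))$. Put
\[
\bG_n=(q/T)\bQ_n\bS,\qquad\bA_n=\bG_n'\bG_n,\qquad\bB_n=\bA_n\bK_n\bA_n .
\]
These three matrices are supported in $\{1,\dots,n\}^2$. The residual vector is $\widehat\epsilon=\bQ_n\bS u$. It sums to zero, so $\sum_{j\le i}\widehat\epsilon_j=-(\bS'\widehat\epsilon)_{i+1}$. Therefore
\begin{equation}\label{ratio}
q^2U_n=\frac{T^2}{n^2}\,\frac{u'\bB_nu}{u'\bA_nu}.
\end{equation}
Since $\bQ_n$ annihilates constants, we also have
\begin{equation}\label{diff}
\bG_n(\bI-\bL)=(q/T)\bQ_n .
\end{equation}

Let $\varphi_0,\dots,\varphi_{n-1}$ be the orthonormal polynomials on $\{1,\dots,n\}$ with positive leading coefficients. They are the Hahn polynomials with both parameters zero. We use their recurrence and difference equation (Koekoek et al., 2010, Section 9.5):
\begin{equation}\label{hahn}
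\frac{2i-n-1}{n}\varphi_k(i)=b_{k+1}\varphi_{k+1}(i)+b_k\varphi_{k-1}(i),\qquad\bH\varphi_k=k(k+1)\varphi_k .
\end{equation}
Here $b_0=0$,
\[
b_k=\frac{2ka_k}{n},\qquad a_k=\frac12\sqrt{\frac{n^2-k^2}{4k^2-1}},\qquad1\le k\le n,
\]
and $(\bH v)_i=-w_i(v_{i+1}-v_i)+w_{i-1}(v_i-v_{i-1})$ with $w_i=i(n-i)$.

\begin{lemma}\label{Lgram}
For $1\le k<n$,
\begin{equation}\label{tri}
\bS'\varphi_k=a_k\varphi_{k-1}+\tfrac12\varphi_k-a_{k+1}\varphi_{k+1}.
\end{equation}
Consequently $\|\bG_n\|\le C$ and
\begin{equation}\label{trA}
\tr\bA_n=\frac{q^3(n^2-q^2)}{2T^2(4q^2-1)} .
\end{equation}
\end{lemma}

\begin{proof}
Summation raises the degree of $\varphi_k$ by one and divides its leading coefficient by $k+1$. By (\ref{hahn}), $\varphi_l'\bS\varphi_k$ therefore equals $a_{k+1}$ for $l=k+1$ and vanishes for $l>k+1$. On $\{1,\dots,n\}^2$ we have $\bS+\bS'=\bI+\mathbf 1\mathbf 1'$. So $\varphi_l'\bS\varphi_k+\varphi_k'\bS\varphi_l=\mathbf 1\{k=l\}$ for $k\ge1$, and (\ref{tri}) follows.

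As $a_k$ decreases, $\|\bS'\bQ_n\|\le2a_q+1/2\le Cn/q$. Finally,
$a_k^2+a_{k+1}^2+1/4=2ka_k^2-2(k+1)a_{k+1}^2$. Summing over $q\le k<n$ gives $\hs{\bS'\bQ_n}^2=2qa_q^2$, which is (\ref{trA}).
\end{proof}

\begin{lemma}\label{Lnorm}
Let $\bM_n$ stand for $\bA_n$ or $\bB_n$. Then
\begin{itemize}
\item[(i)] $\|\bM_n\|\le C$ and $\hs{\bM_n}^2\le Cq$;
\item[(ii)] $\hs{\bM_n-\bM_l}^2\le Cq(n-l)/T$ for $\fl{T\kappa}\le l\le n$;
\item[(iii)] $\hs{\bM_n(\bI-\bL)}^2\le Cq^3/T^2$;
\item[(iv)] each diagonal $i\mapsto\bM_n(i,i+j)$ has total variation at most $Cq/T$. In particular, all entries are $O(q/T)$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\bM\ge0$ we have $\hs\bM^2\le\|\bM\|\tr\bM$. Applied to $\bA_n$ and to $\bA_n-\bA_l\ge0$, this gives (i) and (ii) for $\bA_n$. They carry over to $\bB_n$ because $\|\bK_n-\bK_l\|\le C(n-l)/T$. Part (iii) follows from (\ref{diff}) and (\ref{trA}).

For (iv), the vectors $\bL\varphi_k$, $q\le k<n$, are orthonormal and lie in the range of $\bQ_{n+1}$. Moreover $\bL\bS'\varphi_k=\bS'\bL\varphi_k$. Thus both $\bL\bA_n\bL'$ and $\bA_n$ are dominated by $\bA_{n+1}$, and they have the same trace. Formula (\ref{trA}) also holds for $n=T+1$, so
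\[
\|\bL\bA_n\bL'-\bA_n\|_{\rm tr}\le2(\tr\bA_{n+1}-\tr\bA_n)\le Cq/T .
\]
Since $\|\bL\bK_n\bL'-\bK_n\|\le C/T$, part (i) yields $\|\bL\bB_n\bL'-\bB_n\|_{\rm tr}\le Cq/T$ as well. The trace norm of a matrix bounds the $\ell^1$ norm of each of its diagonals.
\end{proof}

\subsection*{A.2. Traces}

The next lemma is a trace formula of the type of Kac et al.\ (1953), with an error bound.

\begin{lemma}\label{Ltrace}
Let $f$ be bounded and Lipschitz on $\mathbb R$, $\bF=\operatorname{diag}(f(i/T))$ and $s=n/T$. For $j=1,2$,
\[
\Bigl|\frac1q\tr(\bF\bA_n^j)-\frac1\pi\iint_{\DD_s}f(x)y^{2j-2}\,dx\,dy\Bigr|\le C(\|f\|_\infty+\operatorname{Lip}f)\Bigl(\frac1q+\Bigl(\frac qT\Bigr)^{\nu_j}\Bigr),
\]
where $\nu_1=9/10$ and $\nu_2=2$.
\end{lemma}

\begin{proof}
We work in the basis $\{\varphi_k\}$ and extend matrices by zero to $k\in\mathbb Z$. Let $\bJ$ be the Jacobi matrix with off-diagonal entries $b_k$, and let $\tilde f(z)=f(s(1+z)/2+1/(2T))$. By (\ref{hahn}), the trace equals $\tr(\bA_n^j\tilde f(\bJ))$. Let $\bJ_0$ be the Jacobi matrix on $\mathbb Z$ with zero diagonal and off-diagonal entries $1/2$. With $\varepsilon_k=\min(1,k^2/n^2)$ we have
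\begin{equation}\label{bk}
|b_k-1/2|\le C(k^{-2}+\varepsilon_k),\qquad k\ge1 .
\end{equation}

\emph{Step 1: replacing $\bJ$ by $\bJ_0$.} For bounded self-adjoint $\bX,\bY$ and Hilbert--Schmidt $\bZ$,
\[
\hs{\bZ\tilde f(\bX)-\tilde f(\bY)\bZ}\le\operatorname{Lip}\tilde f\;\hs{\bZ\bX-\bY\bZ},
\]
see Kittaneh (1985). This is the spectral theorem for the commuting operators of left and right multiplication.

Let $a=7j/5$. Let $\bW$ be diagonal with entries $\min(k/q,(q/k)^a)$ for $k\ge1$, and zero otherwise. Direct summation, using (\ref{bk}) and $\nu_j=\min(a-1/2,2)$, gives
\[
\hs{\bW(\bJ-\bJ_0)}^2\le C\bigl(q^{-2}+q(q/T)^{2\nu_j}\bigr),\qquad\hs{\bW\bJ_0-\bJ_0\bW}^2\le C/q .
\]
Write $\bW(\tilde f(\bJ)-\tilde f(\bJ_0))=[\bW\tilde f(\bJ)-\tilde f(\bJ_0)\bW]-[\bW\tilde f(\bJ_0)-\tilde f(\bJ_0)\bW]$. It follows that
\[
\hs{\bW(\tilde f(\bJ)-\tilde f(\bJ_0))}\le C\operatorname{Lip}f\,\sqrt q\,\bigl(1/q+(q/T)^{\nu_j}\bigr).
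\]
By (\ref{tri}), column $k$ of $\bA_n^j$ vanishes for $k<q-1$. Otherwise it has at most nine nonzero entries, each $O((q/k)^{2j})$. Since $4j-2a>1$, we can write $\bA_n^j=\bZ\bW$ with $\hs\bZ^2\le Cq$. By the Cauchy--Schwarz inequality, replacing $\bJ$ by $\bJ_0$ causes an error of the permitted size.

\emph{Step 2: the main term.} The matrix $\tilde f(\bJ_0)$ is Toeplitz with symbol $\tilde f(\cos\theta)$. By (\ref{tri}), for $q<k<n-1$ the nonzero entries in row $k$ of $(T/q)^2\bA_n$ are
\[
-a_{k-1}a_k,\qquad a_k^2+a_{k+1}^2+1/4,\qquad-a_{k+1}a_{k+2},
\]
in columns $k-2$, $k$ and $k+2$. Also $(q/T)a_k=sqb_k/(2k)$. Hence, for $k\ge q+3$, row $k$ of $\bA_n^j$ agrees with that of the Toeplitz matrix with symbol $(sq\sin\theta/(2k))^{2j}$, up to at most nine errors of size $O((q/k)^{2j}(1/k+\varepsilon_k))$. For $k\ge n/2$ this bound is trivial. The rows $k<q+3$ contribute $O(\|f\|_\infty)$ to the trace.

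Summation over $k$ shows that $q^{-1}\tr(\bA_n^j\tilde f(\bJ_0))$ equals
\[
\frac{(s/2)^{2j}}{(2j-1)\pi}\int_0^\pi\tilde f(\cos\theta)\sin^{2j}\theta\,d\theta+O\bigl(\|f\|_\infty(1/q+(q/T)^j)\bigr).
\]
Substitute $x=s(1+\cos\theta)/2$, so that $\sqrt{x(s-x)}=(s/2)\sin\theta$. The shift by $1/(2T)$ costs $O(\operatorname{Lip}f/T)$.
\end{proof}

The polynomials $\varphi_k$ depend on $n$. To compare different times, we show that all $\bA_n$ are nearly diagonal in one basis of local Fourier modes. Put
\[
F_s^A(x,y)=y\,\mathbf 1_{\DD_s}(x,y),\qquad F_s^B(x,y)=K_s(x)y^3\,\mathbf 1_{\DD_s}(x,y).
\]

\begin{lemma}\label{Lcov}
For $s,s'\in[\kappa,1]$ and $M,\widetilde M\in\{A,B\}$,
\[
\frac1q\tr\bigl(\bM_{\fl{Ts}}\widetilde\bM_{\fl{Ts'}}\bigr)\to\frac1\pi\iint F_s^MF_{s'}^{\widetilde M}\,dx\,dy .
\]
\end{lemma}

\begin{proof}
Let $n=\fl{Ts}$ and $\ell=\fl{T/\sqrt q}$. The vectors
\[
\psi(t)=\ell^{-1/2}e^{\mathrm i\omega t}\mathbf 1\{b\ell<t\le(b+1)\ell\},\qquad b\in\mathbb Z,\quad\omega\in(2\pi/\ell)\mathbb Z\cap(-\pi,\pi],
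\]
form an orthonormal basis of the complex space $\ell^2(\mathbb Z)$. Attach to $\psi$ the point $(x,\xi)=(b\ell/T,\omega T/q)$. These points form a grid with mesh $O(q^{-1/2})$ and cell area $2\pi/q$. Its $\xi$-range exhausts $\mathbb R$, since $q=o(T)$.

Let $\bSi_s$ be diagonal in this basis, with eigenvalues
\[
\sigma_s(x,\xi)=\xi^{-2}\mathbf 1\{\xi^2x(s-x)>1\}\le\min(1,\xi^{-2})\mathbf 1_{[0,1]}(x).
\]
By convergence of Riemann sums and the substitution $y=1/|\xi|$,
\[
q^{-1}\hs{\bSi_s}^2\to I:=\frac1{2\pi}\iint\sigma_s^2\,dx\,d\xi=\frac1\pi\iint_{\DD_s}y^2\,dx\,dy .
\]
Lemma~\ref{Ltrace} gives $q^{-1}\hs{\bA_n}^2\to I$ too. We claim that
\begin{equation}\label{packet}
\liminf\|\bG_n\psi\|^2\ge\xi_0^{-2}
\end{equation}
whenever the point attached to $\psi$ tends to $(x_0,\xi_0)$ with $\rho:=\xi_0^2x_0(s-x_0)>1$.

Fix $\varepsilon\in(0,1)$ and a smooth $\chi$ with compact support in $(0,1)$ such that $\int_0^1(1-\chi)^2<\varepsilon^2$. Put $v_t=\chi(t/\ell-b)\psi(t)$. Eventually $\|v-\psi\|\le\varepsilon$, and $v$ is supported in $\{2,\dots,n-1\}$. Since $\omega\to0$ and $\ell|\omega|\to\infty$,
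\[
\|(\bI-\bL)v-\mathrm i\omega v\|=o(|\omega|),\qquad\|(\bL+\bL'-2\bI)v+\omega^2v\|=o(\omega^2).
\]
On the block we have $w_t=T^2(x_0(s-x_0)+o(1))$ and $|w_t-w_{t-1}|\le T$. Therefore $\|\bH v-\rho q^2v\|=o(q^2)$. The eigenvalues of $\bH$ on the range of $\bP_n$ are smaller than $q^2$, so
\[
\|\bP_nv\|\le\frac{\|\bH v-\rho q^2v\|}{(\rho-1)q^2}\to0 .
\]
Now (\ref{diff}) and $\|\bG_n\|\le C$ give $\|\mathrm i\xi\bG_nv-v\|\to0$. Thus $\liminf\|\bG_n\psi\|\ge(1-\varepsilon)/|\xi_0|-C\varepsilon$, which proves (\ref{packet}).

We have $\tr(\bA_n\bSi_s)=\sum_\psi\sigma_s(x,\xi)\|\bG_n\psi\|^2$. By (\ref{packet}) and Fatou's lemma, $\liminf q^{-1}\tr(\bA_n\bSi_s)\ge I$. Expanding the square, we conclude that
\[
\hs{\bA_n-\bSi_s}^2=o(q).
\]
In operator norm, $\bK_n$ is within $O(\ell/T)$ of the matrix with eigenvectors $\psi$ and eigenvalues $K_s(x)$. Hence $\bB_n$ is within $o(\sqrt q)$, in Hilbert--Schmidt norm, of the matrix with eigenvalues $K_s\sigma_s^2$. The basis does not depend on $s$. Up to $o(1)$, the normalized traces in the lemma are therefore Riemann sums, and $y=1/|\xi|$ gives the stated limits.
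\end{proof}

\subsection*{A.3. Martingale Approximation}

We decompose $u_t$ into martingale differences as in Wu (2005); see Liu and Wu (2010) for this approach to Toeplitz quadratic forms. Let $\mathcal F_t=\sigma(e_j:j\le t)$, $\mathcal P_t=E(\cdot|\mathcal F_t)-E(\cdot|\mathcal F_{t-1})$ and $d_t^{(k)}=\mathcal P_tu_{t+k}$. By Jensen's inequality, the norm of $\mathcal P_tZ$ is at most that of the change in $Z$ caused by resampling $e_t$. So $\|d_t^{(k)}\|_r\le\delta_k$. Moreover,
\[
u_t=\sum_{k\ge0}d_{t-k}^{(k)},\qquad\gamma_j=\sum_{k\ge0}Ed_0^{(k)}d_0^{(k+j)}\quad(j\ge0).
\]
Hence $\sum j|\gamma_j|<\infty$. The sums $d_t=\sum_kd_t^{(k)}$ are stationary ergodic martingale differences in $L^r$ with variance $\eta^2$.

For $\bM$ supported in $\{1,\dots,T\}^2$ we have $u'\bM u-Eu'\bM u=\Phi(\bM)+\Psi(\bM)$, where
\[
\Phi(\bM)=\sum_{k,l\ge0}\sum_{t\ne t'}\bM(t+k,t'+l)d_t^{(k)}d_{t'}^{(l)},\qquad
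\Psi(\bM)=\sum_{k,l\ge0}\sum_t\bM(t+k,t+l)Z_t^{kl},
\]
and $Z_t^{kl}=d_t^{(k)}d_t^{(l)}-Ed_t^{(k)}d_t^{(l)}$.

For martingale differences $\xi_t$ and $a\ge2$, the inequalities of Burkholder and Minkowski give $\|\sum\xi_t\|_a^2\le C\sum\|\xi_t\|_a^2$. We apply this once to linear forms. For bilinear forms we apply it twice, together with the Cauchy--Schwarz inequality, to each of the parts $t'<t$ and $t<t'$. For deterministic $v$ and $\bM$ this yields
\begin{equation}\label{burk}
\|v'u\|_r\le C\|v\|,\qquad\Bigl\|\sum_{t\ne t'}\bM(t,t')d_t^{(k)}d_{t'}^{(l)}\Bigr\|_{r/2}\le C\delta_k\delta_l\hs\bM .
\end{equation}
In particular, $\|\Phi(\bM)\|_{r/2}\le C\hs\bM$.

Resampling $e_{t-j}$ changes $d_t^{(k)}$ by at most $2\delta_{k+j}$ in $L^r$. Thus $\|\mathcal P_{t-j}Z_t^{kl}\|_2\le2(\delta_{k+j}\delta_l+\delta_k\delta_{l+j})$. Doob's inequality, applied for each $j$, gives
\[
\Bigl\|\max_{n\le T}\Bigl|\sum_{t=1-k}^{n-k}Z_t^{kl}\Bigr|\Bigr\|_2\le4\sqrt T\sum_{j\ge0}(\delta_{k+j}\delta_l+\delta_k\delta_{l+j}).
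\]
By (D) the right side is summable over $k$ and $l$. Summation by parts now shows that
\begin{equation}\label{psi}
\sup_\bM|\Psi(\bM)|=O_P(q/\sqrt T)=o_P(\sqrt q),
\end{equation}
where the supremum is over all $\bM$ supported in $\{1,\dots,T\}^2$ that satisfy Lemma~\ref{Lnorm}(iv).

We also use Theorem 10.2 of Billingsley (1999). If $E|Z_n-Z_l|^a\le(c_n-c_l)^b$ for $n_0\le l\le n\le n_1$, where $a>0$, $b>1$ and $c_n$ is nondecreasing, then
\begin{equation}\label{maxi}
P\Bigl(\max_{n_0\le n\le n_1}|Z_n-Z_{n_0}|\ge x\Bigr)\le C_{a,b}\,x^{-a}(c_{n_1}-c_{n_0})^b .
\end{equation}

\begin{lemma}\label{Lclt}
Jointly for $M\in\{A,B\}$,
\[
\frac{u'\bM_{\fl{Ts}}u-Eu'\bM_{\fl{Ts}}u}{\eta^2\sqrt q}\wto\mathcal Z_M(s)=\sqrt{2/\pi}\iint F_s^M\,dW
\]
in $D[\kappa,1]$, and the limits have continuous versions.
\end{lemma}

\begin{proof}
By (\ref{psi}) it suffices to treat $\Phi$. By (\ref{burk}) and Lemma~\ref{Lnorm}(ii),
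\begin{equation}\label{incr}
E\bigl|q^{-1/2}\Phi(\bM_n-\bM_l)\bigr|^{r/2}\le C((n-l)/T)^{r/4}.
\end{equation}
As $r/4>1$, (\ref{maxi}) gives asymptotic equicontinuity. This yields tightness and the continuity of the limits.

For the finite-dimensional distributions, let $\bM$ be $q^{-1/2}$ times a fixed linear combination of matrices $\bA_{\fl{Ts_i}}$ and $\bB_{\fl{Ts_i}}$. By Lemma~\ref{Lcov}, $\hs\bM^2$ has a limit $\sigma^2$, and we must show that $\Phi(\bM)\stackrel d\to N(0,2\eta^4\sigma^2)$. By Lemma~\ref{Lnorm},
\[
\|\bM\|=O(q^{-1/2}),\qquad\hs{\bM(\bI-\bL)}=O(q/T),\qquad\max_{t,t'}|\bM(t,t')|=O(\sqrt q/T).
\]
So replacing $\bM(t+k,t'+l)$ by $\bM(t,t')$ changes $\Phi(\bM)$ in $L^{r/2}$ by at most $C(q/T)\sum(k+l)\delta_k\delta_l\to0$. Let $\bN$ be the strictly lower triangular part of $\bM$, and let $\xi_t=(\bN d)_t$. Then $\xi_t$ is $\mathcal F_{t-1}$-measurable and
\[
\Phi(\bM)=2\sum_td_t\xi_t+o_P(1).
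\]

Each diagonal of $\bM$ has squared Euclidean norm $O(q/T)$. Hence
\begin{equation}\label{N}
\hs\bN^2\to\sigma^2/2,\qquad\hs{(\bI-\bL)\bN}+\hs{\bN(\bI-\bL)}\to0 .
\end{equation}
Also $\|\bN\|\to0$. To see this, bisect $\{1,\dots,T\}$ repeatedly, $\lceil\log_2q\rceil$ times. Each level contributes to $\bN$ submatrices of $\bM$ with disjoint rows and disjoint columns, so its contribution has norm at most $\|\bM\|$. What remains is block diagonal with blocks of size $O(T/q)$, and has norm $O(q^{-1/2})$. Thus $\|\bN\|=O(q^{-1/2}\log q)$.

Let $c_t=\sum_{t'}\bN(t,t')^2\le\|\bN\|^2$. Then $\|\xi_t\|_r^2\le Cc_t$, so $\sum_tE|d_t\xi_t|^{r/2}\le C\sum_tc_t^{r/4}\to0$. By the martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2), it remains to show that $\sum_td_t^2\xi_t^2\to\eta^4\sigma^2/2$ in probability.

Put $Z_t=d_t^2-\eta^2$ and $\bar Z_t=l^{-1}\sum_{j=0}^{l-1}Z_{t+j}$. For finitely many random weights $y_t$, comparing $\sum y_tZ_t$ with $\sum y_t\bar Z_t$ gives
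\[
E\Bigl|\sum_ty_tZ_t\Bigr|\le\|\bar Z_0\|_2\sum_t\|y_t\|_2+l\,\|Z_0\|_2\sum_t\|y_t-y_{t-1}\|_2 .
\]
By the ergodic theorem, $\|\bar Z_0\|_2\to0$ as $l\to\infty$. Hence $\sum y_tZ_t=o_P(1)$ provided that $\sum\|y_t\|_2=O(1)$ and $\sum\|y_t-y_{t-1}\|_2\to0$.

Both conditions hold for $y_t=\xi_t^2$, since the two sums are at most $C\hs\bN^2$ and $C\hs\bN\hs{(\bI-\bL)\bN}$. Thus
\[
\sum_td_t^2\xi_t^2=\eta^2\,d'\bN'\bN d+o_P(1).
\]
The conditions also hold for $y_t=(\bN'\bN)(t,t)$, where the second sum is at most $2\hs\bN\hs{\bN(\bI-\bL)}$. So the diagonal part of $d'\bN'\bN d$ tends to $\eta^2\sigma^2/2$ in probability. By (\ref{burk}), its off-diagonal part is $O_P(\|\bN\|\hs\bN)=o_P(1)$.
\end{proof}

\subsection*{A.4. Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{T1}]
We begin with (ii) and put $s=n/T$. For symmetric $\bM$,
\begin{equation}\label{mean}
Eu'\bM u=\eta^2\tr\bM-\sum_{j\ge1}\gamma_jt_j(\bM),\qquad t_j(\bM)=\tr\bigl((\bI-\bL^j)'\bM(\bI-\bL^j)\bigr).
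\end{equation}
Let $\bL_j=\bI+\bL+\dots+\bL^{j-1}$. By (\ref{diff}),
\[
t_j(\bA_n)=(q/T)^2\hs{\bQ_n\bL_j}^2=(q/T)^2\bigl(nj-\hs{\bP_n\bL_j}^2\bigr),
\]
and $\hs{\bP_n\bL_j}^2\le\min(nj,qj^2)$. Since $0\le\bB_n\le C\bA_n^2\le C\bA_n$, this formula and Lemma~\ref{Lnorm}(iii) give
\[
0\le t_j(\bB_n)\le C(q^2/T)\,j\min(1,jq/T).
\]
We insert these bounds into (\ref{mean}) and use dominated convergence. Together with (\ref{trA}), and Lemma~\ref{Ltrace} for $\tr\bB_n=\tr(\bK_n\bA_n^2)$, this yields
\begin{align*}
Eu'\bA_nu&=\eta^2q\,\frac{s^2}8\Bigl(1-\frac{8\Lambda q}{sT}+O\Bigl(\frac1{q^2}+\frac{q^2}{T^2}\Bigr)+o\Bigl(\frac qT\Bigr)\Bigr),\\
Eu'\bB_nu&=\eta^2q\,\frac{s^4}8\Bigl(\mu(s)+O\Bigl(\frac1q+\frac{q^2}{T^2}\Bigr)+o\Bigl(\frac qT\Bigr)\Bigr).
\end{align*}
For uncorrelated $u_t$ we have $\Lambda=0$, and the $o$-terms are absent. Taking the ratio proves (ii), because $\mu$ is Lipschitz.

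By these formulas and Lemma~\ref{Lclt}, $q^{-1}u'\bA_{\fl{Ts}}u\to\eta^2s^2/8$ in probability, uniformly in $s$. From (\ref{ratio}) and Lemma~\ref{Lclt} we get
\[
\sqrt q\,\bigl(q^2V_T(s)-\mu_T(s)\bigr)\wto\frac8{s^2}\bigl(s^{-2}\mathcal Z_B(s)-\mu(s)\mathcal Z_A(s)\bigr)=\cG(s).
\]
This is (i). Part (iii) follows from (i) and (ii).
\end{proof}

\begin{lemma}\label{Lanti}
We have $\cG=\cG^\circ+Z\varrho$, where $Z$ is standard normal and independent of $\cG^\circ$, and $\varrho$ is a continuous function with $0<\varrho_0\le\varrho\le\varrho_1$. Uniformly over $s\in[\kappa,1]$ and continuous functions $f$,
\[
P\bigl(|\min\nolimits_{[\kappa,s]}(\cG-f)|\le\varepsilon\bigr)\le C\varepsilon .
\]
If $\cG_T\wto\cG$, then, with the same uniformity,
\[
P\bigl(\inf\nolimits_{[\kappa,s]}(\cG_T-f)\le0\bigr)-P\bigl(\min\nolimits_{[\kappa,s]}(\cG-f)\le0\bigr)\to0 .
\]
\end{lemma}

\begin{proof}
Choose $\Omega\subset\DD_\kappa$ of positive area on which $\|K\|_\infty y^2/\kappa^2\le\frac12\min_{[\kappa,1]}\mu$. Put $Z=-W(\Omega)/|\Omega|^{1/2}$ and $\varrho(s)=\operatorname{Cov}(\cG(s),Z)$. Since $\DD_\kappa\subset\DD_s$, the function $\varrho$ is continuous and positive.

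Given $\cG^\circ$, the minimum is an increasing function of $Z$ with slopes in $[\varrho_0,\varrho_1]$. This proves the inequality. For the last claim, use a Skorohod representation with $\|\cG_T-\cG\|_\infty\to0$ a.s. The difference of the probabilities is then at most $P(\|\cG_T-\cG\|_\infty>\varepsilon)+C\varepsilon$.
\end{proof}

Corollary~\ref{C1} follows by taking $\cG_T(s)=\sqrt q\,(q^2V_T(s)-\mu(\fl{Ts}/T))$ and $f\equiv c$.

\begin{proof}[Proof of Theorem~\ref{T2}]
\emph{Step 1: fixed $q$.} Write $\cV_q(s)=\mathcal N_s(B)/\mathcal D_s(B)$ with the quadratic functionals in (\ref{fixed}). Almost surely both are continuous and positive on $[\kappa,1]$, because $K(0)>0$ and $B$ is not a polynomial on any interval.

Let $c>0$ and $f(x)=\sin\omega x$. As $\omega\to\infty$, $\mathcal N_s(f)\to0$ and $\mathcal D_s(f)\to s/2$ uniformly in $s$. Fix $\omega$ with $\max_s(\mathcal N_s-c\mathcal D_s)(f)<0$. Decompose $B=B^\circ+Z'f$ with $Z'$ nondegenerate normal and independent of $B^\circ$. The function
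\[
z\mapsto\min_{\kappa\le s'\le s}(\mathcal N_{s'}-c\mathcal D_{s'})(B^\circ+zf)
\]
is strictly concave, so it has at most two zeros. Hence $\min_{[\kappa,s]}\cV_q$ has no atoms.

If $s_T\to s$, then by (\ref{fixed}) both $\min_{[\kappa,s_T]}V_T$ and $\min_{[\kappa,s_T]}\cV_q$ converge in law to $\min_{[\kappa,s]}\cV_q$. Their distribution functions converge uniformly, as the limit has no atoms. By compactness, $\Delta_T(q)\to0$.

\emph{Step 2: $\sqrt q\,(q^2\cV_q-\mu)\wto\cG$ as $q\to\infty$.} Take i.i.d.\ normal increments. By (\ref{fixed}) there are increasing $T_q\ge q^2$ such that the laws of $\sqrt q\,(q^2V_{T_q}-\mu)$ and $\sqrt q\,(q^2\cV_q-\mu)$ are within Prohorov distance $1/q$. Apply Theorem~\ref{T1}(iii) along this sequence.

\emph{Step 3: proof of (i).} It suffices to show $\Delta_T(q)\to0$ along subsequences on which $q\le q_T$ is constant or tends to infinity. Step 1 covers the first case. In the second, $\sqrt q\,(q^2V_T-\mu)$ and $\sqrt q\,(q^2\cV_q-\mu)$ both converge to $\cG$, by Theorem~\ref{T1}(i),(ii) and Step 2. Apply Lemma~\ref{Lanti} to each, with $f=\sqrt q\,(q^2c-\mu)$.

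\emph{Step 4: proof of (ii).} Let $f_q=\sqrt q\,(q^2c(q,\alpha)-\mu)$ and $M_q=\min_{[\kappa,1]}(\cG-f_q)$. By Step 2 and Lemma~\ref{Lanti}, $P(M_q\le0)\to\alpha$. Since $|M_q+\max f_q|\le\|\cG\|_\infty$, the numbers $\max f_q$ are bounded and $\{M_q\}$ is tight.

Given $\cG^\circ$, $M_q$ is a function of $Z$ with slopes in $[\varrho_0,\varrho_1]$. Its zero has modulus at most $(\|\cG^\circ\|_\infty+C)/\varrho_0$. Hence, for each $b>0$, both $P(-b<M_q\le0)$ and $P(0<M_q\le b)$ stay bounded away from zero.

Let $\Lambda>0$. By Theorem~\ref{T1}(ii) there is a $b>0$ with $\sqrt q\,(\mu_T-\mu)\ge b$ on $[\kappa,1]$ for large $T$. If $\lambda=\infty$, any $b$ will do. Theorem~\ref{T1}(i) and Lemma~\ref{Lanti} give $\alpha_T\le P(M_q\le-b)+o(1)$. For $\Lambda<0$ we get $\alpha_T\ge P(M_q\le b)+o(1)$ in the same way. All assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
Let $x_n=(q/T)\bQ_nm_T$ and $b=q\beta_T/T$, so that $\|x_n\|\le\|x_T\|=b$. The two forms in (\ref{ratio}) are now replaced by
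\[
\|\bK_n^{1/2}\bG_n'(\bG_nu+x_n)\|^2\qquad\text{and}\qquad\|\bG_nu+x_n\|^2 .
\]
It suffices to show that each changes by $o_P(\sqrt q)$, uniformly in $n$. As $\bG_n'x_n=\bG_T'x_n$, the changes are $2v_n'u+O(b^2)$, with $v_n=\bA_n\bK_n\bG_T'x_n$ and $v_n=\bG_T'x_n$, respectively.

In case (b) we have $b=o_P(1)$ and $\max_n|v_n'u|\le Cb\max_n\|\bG_nu\|=o_P(\sqrt q)$.

In case (a) we have $b=o(q^{1/4})$, and we may assume $b>0$. The projections increase, so $\|x_n-x_l\|^2=\|x_n\|^2-\|x_l\|^2$ for $l\le n$. With $c_n=qn/T+\|x_n\|^2/b^2$, Lemma~\ref{Lnorm} gives
\[
\|v_n\|\le Cb,\qquad\|v_n-v_l\|^2\le Cb^2\min(1,c_n-c_l).
\]
By (\ref{burk}), $E|(v_n-v_l)'u|^r\le Cb^r(c_n-c_l)^{r/4}$. Since $c_T\le q+1$, (\ref{maxi}) yields $\max_n|v_n'u|=O_P(bq^{1/4})=o_P(\sqrt q)$. This proves the first assertion. The stated consequences follow from Theorem~\ref{T1} and Lemma~\ref{Lanti} as above.

For sharpness take $n=T$ and $m_T=Tq^{-3/4}\varphi_{T-1}$, so that $b^2=\sqrt q$. By (\ref{tri}), $\|\bG_T'x_T\|=O(bq/T)$. Hence the denominator increases by $\sqrt q\,(1+o_P(1))$, while the numerator changes by $o_P(\sqrt q)$. Thus $q^{5/2}(V_T(1)-V_T^0(1))\to-8\mu(1)/\eta^2\ne0$ in probability.
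\end{proof}

\section*{APPENDIX B: PROOF OF THE RESULT FROM SECTION 4}
\setcounter{section}{2}\setcounter{equation}{0}

\begin{proof}[Proof of Theorem~\ref{T4}]
Let $X_n^0$ be the value of $X_n$ for the random walk that is not stopped. Then $X_n=X_n^0$ for $n\le\tau$. We show that, uniformly in $n=\tau+wTq^{-1/3}$ with $0\le w\le v$,
\begin{equation}\label{local}
X_n=X_\tau^0+\frac{16\mu(\vartheta)}{3\pi}\Bigl(\frac w\vartheta\Bigr)^{3/2}+o_P(1).
\end{equation}

First let $z_t=0$. Then (\ref{ratio}) holds with $\bM_n\in\{\bA_n,\bB_n\}$ replaced by $\overline\bM_n=\bI_\tau\bM_n\bI_\tau$. These matrices inherit properties (ii) and (iv) of Lemma~\ref{Lnorm}, and $\overline\bM_\tau=\bM_\tau$. By (\ref{psi}), (\ref{maxi}) and the bound (\ref{incr}), $u'(\bM_n-\overline\bM_n)u$ differs from its mean by $o_P(\sqrt q)$, uniformly in $w$.

To compute this mean, note that $t_j(\bM_n)\le Cjq^2/T\le Cj$. The commutator of $\bI_\tau$ and $\bL^j$ has at most $2j$ nonzero entries, all equal to $\pm1$. Hence $t_j(\overline\bM_n)\le C\hs{\bG_n\bI_\tau(\bI-\bL^j)}^2\le Cj$ as well. By (\ref{mean}),
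\[
Eu'(\bM_n-\overline\bM_n)u=\eta^2\sum_{i>\tau}\bM_n(i,i)+O(1).
\]

Enclose $\mathbf 1_{(\vartheta,\infty)}$ between two piecewise linear functions that differ from it only on intervals of length $\varepsilon q^{-1/3}$. For these functions the error bound in Lemma~\ref{Ltrace} is $O(\varepsilon^{-1}q^{1/3-9/10})=o(q^{-1/2})$, because $q/T=O(1/q)$. The part of $\DD_{n/T}$ above those intervals has area $O(\varepsilon q^{-1/2})$. The part with $x>\vartheta$ has area $\frac23\sqrt\vartheta\,w^{3/2}q^{-1/2}+o(q^{-1/2})$. On both parts $y^2=O(q^{-1/3})$. Letting $\varepsilon\to0$, we obtain
\[
\sum_{i>\tau}\bA_n(i,i)=\frac{2\sqrt\vartheta}{3\pi}w^{3/2}\sqrt q+o(\sqrt q),\qquad
0\le\sum_{i>\tau}\bB_n(i,i)\le C\sum_{i>\tau}\bA_n^2(i,i)=o(\sqrt q).
\]
Since $u'\bA_nu=\eta^2q(\vartheta^2/8+o_P(1))$, formula (\ref{ratio}) gives (\ref{local}) with $X_n^0$ in place of $X_\tau^0$. By Theorem~\ref{T1}(iii), $\max_n|X_n^0-X_\tau^0|=o_P(1)$ over the range considered. This proves (\ref{local}) when $z_t=0$.

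In general, the $z_t$ observed up to time $\tau+vTq^{-1/3}$ form a vector of norm $O_P(T^{1/2}q^{-1/6})=o_P(T/q)$. As in case (b) of Theorem~\ref{T3}, they change both forms by $o_P(\sqrt q)$. So (\ref{local}) holds.

By Lemma~\ref{Lanti} and the symmetry of $\cG$, neither $\max_{[\kappa,\vartheta]}|\cG|$ nor $\cG(\vartheta)$ has atoms. The limit formula now follows from (\ref{local}), Theorem~\ref{T1}(iii) and the continuous mapping theorem. As $v\to\infty$, its right side tends to $P(\max_{[\kappa,\vartheta]}|\cG|<c)=\lim P(R_T^*>\tau)$. This gives the last two assertions.
\end{proof}

\section*{REFERENCES}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed., Wiley.

Breitung, J. (2002). Nonparametric tests for unit roots and cointegration, \emph{Journal of Econometrics} 108.

Brown, R. L., Durbin, J., and Evans, J. M. (1975). Techniques for testing the constancy of regression relationships over time, \emph{Journal of the Royal Statistical Society B} 37.

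Foster, J., Lyons, T., and Oberhauser, H. (2020). An optimal polynomial approximation of Brownian motion, \emph{SIAM Journal on Numerical Analysis} 58; arXiv:1904.06998.

Habermann, K. (2021). A semicircle law and decorrelation phenomena for iterated Kolmogorov loops, \emph{Journal of the London Mathematical Society} 103; arXiv:1904.11484.

Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}, Academic Press.

Kac, M., Murdock, W. L., and Szeg\H o, G. (1953). On the eigen-values of certain Hermitian forms, \emph{Journal of Rational Mechanics and Analysis} 2.

Kittaneh, F. (1985). On Lipschitz functions of normal operators, \emph{Proceedings of the American Mathematical Society} 94.

Koekoek, R., Lesky, P. A., and Swarttouw, R. F. (2010). \emph{Hypergeometric Orthogonal Polynomials and Their $q$-Analogues}, Springer.

Kwiatkowski, D., Phillips, P. C. B., Schmidt, P., and Shin, Y. (1992). Testing the null hypothesis of stationarity against the alternative of a unit root, \emph{Journal of Econometrics} 54.

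Liu, W. and Wu, W. B. (2010). Asymptotics of spectral density estimates, \emph{Econometric Theory} 26.

Otto, S. (2021). Unit root testing with slowly varying trends, \emph{Journal of Time Series Analysis} 42; arXiv:2003.04066.

Phillips, P. C. B. (2002). New unit root asymptotics in the presence of deterministic trends, \emph{Journal of Econometrics} 111.

Steland, A. (2007). Monitoring procedures to detect unit roots and stationarity, \emph{Econometric Theory} 23; arXiv:1001.1831.

Steland, A. (2008). Sequentially updated residuals and detection of stationary errors in polynomial regression models, \emph{Sequential Analysis} 27; arXiv:1001.1845.

Steland, A. and Weidauer, S. (2013). Detection of stationary errors in multiple regressions with integrated regressors and cointegration, \emph{Sequential Analysis} 32.

Trapani, L. and Whitehouse, E. (2020). Sequential monitoring for cointegrating regressions, arXiv:2003.12182.

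Wagner, M. and Wied, D. (2014). Monitoring stationarity and cointegration, SFB 823 Discussion Paper 23/2014, TU Dortmund.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence, \emph{Proceedings of the National Academy of Sciences USA} 102.
\par\endgroup

\end{document}
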